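# A feasible SQP-GS algorithm with a sharp sample size for nonsmooth constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** For a locally Lipschitz problem with $n$ variables and $m$ inequality constraints, the feasible SQP-GS algorithm of Tang, Liu, Jian and Li draws at least $(m+1)(n+1)$ random gradients per iteration. We determine how far this number can be lowered when the Hessian approximations are bounded and uniformly positive definite. A total of $n$ sampled gradients, drawn on any infinite set of iterations, makes every cluster point stationary with probability one. For $n\ge2$, a total of $n-1$ does not. More precisely, a cluster point is almost surely stationary once the sample size reaches a local number determined by the faces of the active subdifferentials. A smooth function contributes $0$ to this number, a Euclidean norm at most $1$, and a largest eigenvalue of multiplicity $t$ at most $t-1$. Unconstrained convex examples show that these values cannot be lowered. With a working set rule, the result for $n$ samples extends to continuous, almost everywhere differentiable Sobolev functions, for which stationarity means the absence of a direction of uniform descent.

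**Keywords** Nonsmooth optimization · Gradient sampling · Sequential quadratic programming · Sample size

**Mathematics Subject Classifications (2020)** 90C30 · 49J52 · 65K05

## 1 Introduction

This paper is concerned with the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_i(x)\le0,\ \ i\in I=\{1,\dots,m\},\tag{1}$$

whose functions are continuous but need not be convex or smooth.

The *gradient sampling* (GS) algorithm of Burke, Lewis and Overton [2], refined by Kiwiel [3], builds a descent direction from the gradient at the iterate and the gradients at $p\ge n+1$ random nearby points. Curtis and Overton [4] combined it with *sequential quadratic programming* (SQP) and a penalty function. Tang, Liu, Jian and Li [1] replaced the penalty by an improvement function and obtained a feasible method. Their main result [1, Theorem 1] states that, with probability one, every cluster point is stationary. It requires $n+1$ or more samples for each of the $m+1$ functions in every iteration. It also assumes a feasible start, certain boundedness conditions, and locally Lipschitz functions that are continuously differentiable on open dense sets. The survey [5] points out that GS proofs need such sets to have full measure, and names the sample size as the main weakness of the method.

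The known remedies rely on memory. Curtis and Que [6] collect gradients over null steps, and Curtis and Li [7] aggregate them. The methods of [8, 9] and the constrained methods of [10, 11] combine successive gradients and have finite-time guarantees for Lipschitz data. These results do not say what the original memoryless iteration does with a small sample. With no sample at all, a gradient method with line search can converge to a nonstationary point of a convex function [12]. The role of the nonsmooth subspace in the local rate of GS is studied in [13].

Weaker regularity has also been considered, with $n+1$ samples and without constraints. Boskos, Cortés and Martínez [14] treat a modified method for subsmooth functions. Burke and Lin [15] treat directionally Lipschitz functions, but leave open the possibility of stalling at certain degenerate points.

In this paper we let the sample size $p_k$ vary arbitrarily, and we allow one sample to be divided among all the functions. We attach to each point $x$ an integer $r(x)\le n$. For bounded, uniformly positive definite Hessian approximations, Theorem 1 shows that almost surely every cluster point $x'$ with

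$$r(x')\le\limsup_{k\to\infty}p_k$$

is stationary. This improves [1, Theorem 1] in three ways.

1. A total of $n$ sampled gradients suffices for every $m$, and they are needed only on an infinite set of iterations, however sparse. For $n\ge2$ the number $n$ is optimal (Theorem 3).
2. For structured functions the required size does not grow with $n$ (Corollary 2). It is exact for unconstrained model problems built from polyhedral functions, Euclidean norms and largest eigenvalues (Theorem 2).
3. Continuous differentiability, the boundedness conditions on the problem data and the feasible start are not needed. With a working set rule, Lipschitz continuity can be weakened to Assumption 1 below, which covers all continuous semialgebraic functions.

To our knowledge, the criterion and the matching lower bounds are new even for $m=0$. The results are asymptotic, and we give no complexity bound. At points where an active function is not directionally Lipschitz, we claim stationarity only in the sense of Definition 1.

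Section 2 contains the analytic and geometric tools, and Section 3 states the algorithm. Convergence is proved in Section 4, lower bounds in Section 5, and Section 6 concludes. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_\epsilon(x)$ for a closed ball, $\operatorname{co}$ for the convex hull and $\operatorname{ext}$ for the set of extreme points.

## 2 Preliminaries

Put $I_0=\{0\}\cup I$, $h_0=f$, and $h_i=c_i$ for $i\in I$.

**Assumption 1** *Each $h_i$ is continuous, is differentiable almost everywhere, and belongs to $W^{1,1}_{\rm loc}(\mathbb R^n)$.*

The classical and weak gradients then agree almost everywhere. We fix a Borel set $\mathcal D$ of full measure on which all the $h_i$ are differentiable.

Locally Lipschitz functions satisfy Assumption 1. So do continuous semialgebraic functions. Such a function is $C^1$ off a closed null set, and on each line it has a uniformly bounded number of monotone $C^1$ pieces. Hence it is absolutely continuous on lines, and its partial derivatives are locally integrable by Fubini's theorem.

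Let $C=\max_{i\in I}c_i$ and $C_+=\max\{C,0\}$, with $C=-\infty$ if $m=0$. The improvement function is $\psi_x(y)=\max\{f(y)-f(x),\,C(y)\}$. Define

$$s_0(x)=-C_+(x),\qquad s_i(x)=c_i(x)-C_+(x)\ \ (i\in I),\qquad J(x)=\{i\in I_0:s_i(x)=0\}.$$

All $s_i$ are continuous and nonpositive, $J(x)$ is nonempty, and

$$\Psi(x,y):=\psi_x(y)-\psi_x(x)=\max_{i\in I_0}\{s_i(x)+h_i(y)-h_i(x)\}.\tag{2}$$

We call $h_i$ *active* at $x$ if $i\in J(x)$. At a feasible point the active functions are $f$ and the binding constraints. At an infeasible point they are the most violated constraints.

For continuous $h$, let

$$h^\circ(x;d)=\limsup_{y\to x,\ t\downarrow0}\frac{h(y+td)-h(y)}{t}.$$

If $h$ is Lipschitz near $x$, this is the support function of the Clarke subdifferential $\bar\partial h(x)$ [16].

**Definition 1** *A point $x$ is stationary if no $d$ satisfies $h_i^\circ(x;d)<0$ for all $i\in J(x)$.*

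Every local solution of (1) is stationary. The next lemma gives the multiplier form of this condition. Recall that $h$ is *directionally Lipschitz* at $x$ if its epigraph has a hypertangent at $(x,h(x))$ [16, Section 2.9].

**Lemma 1** *Let $x$ be stationary.*

(i) *If the active functions are Lipschitz near $x$, then $0\in\operatorname{co}\bigcup_{i\in J(x)}\bar\partial h_i(x)$.*

(ii) *If they are directionally Lipschitz at $x$, there are Clarke normals $(g_i,-\mu_i)$ to $\operatorname{epi}h_i$ at $(x,h_i(x))$, $i\in J(x)$, not all zero, with $\sum_i g_i=0$. In particular, $0\in\bar\partial f(x)$ if $J(x)=\{0\}$.*

*Proof* (i) The support function of this compact convex set is $\max_{i\in J(x)}h_i^\circ(x;\cdot)$, which is nonnegative.

(ii) Let $T_i$ be the Clarke tangent cone to the epigraph. By [16, Theorem 2.4.8], $\operatorname{int}T_i$ is the nonempty set of hypertangents. If $(d,0)\in\operatorname{int}T_i$, then $(d,-\tau)$ is a hypertangent for some $\tau>0$, so $h_i^\circ(x;d)<0$. Thus the open convex cone $\prod_{i\in J(x)}\operatorname{int}T_i$ misses the subspace $\{((d,0),\dots,(d,0)):d\in\mathbb R^n\}$. A separating functional gives the normals. If $J(x)=\{0\}$, then $g_0=0$ and hence $\mu_0>0$. □

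At a feasible point, (i) is the Fritz John condition, from which stationarity in the sense of [1] follows as in the proof of [1, Lemma 6].

For an open ball $U$, let $\mathcal R(h,U)$ be the essential range of $\nabla h$ on $U$. It consists of those $g$ for which $\{y\in U:\|\nabla h(y)-g\|<\eta\}$ has positive measure for every $\eta>0$. This set is closed and contains $\nabla h(y)$ for almost every $y\in U$. The following facts are of the kind used in [17].

**Lemma 2** *Let $h$ satisfy Assumption 1, and let $U$ be an open ball centered at $x$.*

(i) *If $g^Td\le z$ for all $g\in\mathcal R(h,U)$, then $h^\circ(x;d)\le z$.*

(ii) *If $h$ is Lipschitz near $x$, then $\operatorname{ext}\bar\partial h(x)\subset\mathcal R(h,U)$.*

*Proof* (i) Let $[y,y+td]\subset U$ with $t>0$. Every sufficiently fine mollification $\tilde h$ of $h$ satisfies $\nabla\tilde h^Td\le z$ on this segment. Integrating and passing to the limit gives $h(y+td)-h(y)\le tz$.

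(ii) For small $\rho$, the sets $\mathcal R(h,\operatorname{int}\mathbb B_\rho(x))$ are nonempty, compact and nested. Their intersection $\Gamma$ consists of limits of gradients at points tending to $x$, so $\Gamma\subset\bar\partial h(x)$. If $z>\max_{g\in\Gamma}g^Td$, then by compactness $g^Td<z$ on one of these sets, and $h^\circ(x;d)\le z$ by (i). Hence $\bar\partial h(x)=\operatorname{co}\Gamma$, and its extreme points lie in $\Gamma\subset\mathcal R(h,U)$. □

**Definition 2** *The depth $\ell(G)$ of a nonempty compact convex set $G$ is the largest $\ell$ for which there is a chain $G_0\subsetneq G_1\subsetneq\dots\subsetneq G_\ell=G$ of nonempty faces.*

The depth of a polytope is its dimension, and a Euclidean ball has depth $1$. The *spectraplex* $\Sigma_t$ is the set of positive semidefinite $t\times t$ matrices of trace one. Its nonempty faces correspond to the nonzero subspaces of $\mathbb R^t$, so $\ell(\Sigma_t)=t-1$.

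Chains of faces were used to bound Carathéodory numbers by Ito and Lourenço [18]. We need a version in which one vertex is prescribed, because the gradient at the iterate is always available but is not under our control.

**Lemma 3** *Let $G$ be nonempty, compact and convex.*

(i) *For any $v,g\in G$ there is $E\subset\operatorname{ext}G$ with $|E|\le\ell(G)$ and $g\in\operatorname{co}(\{v\}\cup E)$.*

(ii) *$\ell(G)\le\dim G$, and $\ell(TG)\le\ell(G)$ for every affine map $T$.*

*Proof* (i) We use induction on $\ell(G)$. If $g=v$, take $E=\emptyset$. This covers the case $\ell(G)=0$, in which $G$ is a point. Otherwise let $g'$ be the last point of $G$ on the ray from $v$ through $g$. It lies in a proper face $G'$, and $\ell(G')<\ell(G)$. Choose $v'\in\operatorname{ext}G'$, apply the induction hypothesis to $v',g'\in G'$, and add $v'$ to the resulting set.

(ii) A proper face has smaller dimension. The preimages in $G$ of a strict chain of faces of $TG$ form a strict chain of faces of $G$. □

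## 3 The algorithm

Fix $0<a\le b$, and let $H$ be symmetric with eigenvalues in $[a,b]$. Let $A\subset\mathbb R^n\times(-\infty,0]$ be finite and nonempty; we call its elements *rows*. Directions are obtained from the subproblem

$$\mathrm{QP}(A,H):\qquad\min_{d,z}\ z+\tfrac12d^THd\quad\text{s.t.}\quad s+g^Td\le z\ \ \text{for all }(g,s)\in A.$$

Eliminating $z$ leaves a strongly convex problem, so the solution is unique. Distances between rows are measured in the norm $\|g\|+|s|$.

**Lemma 4** *Let $(d,z)$ solve $\mathrm{QP}(A,H)$, and put $w=(-Hd,\ z+d^THd)$.*

(i) *$w\in\operatorname{co}A$ and $z\le-a\|d\|^2$.*

(ii) *For any $R\ge0$ and $\delta>0$ there is $\eta>0$, depending only on $R,\delta,a,b$, with the following property. Suppose that $\|d\|\le R$, that every row of a second set $A'$ is within $\eta$ of $\operatorname{co}A$, and that $w$ is within $\eta$ of $\operatorname{co}A'$. Then the solution $(d',z')$ of $\mathrm{QP}(A',H)$ satisfies $\|d'-d\|+|z'-z|\le\delta$.*

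*Proof* (i) The KKT multipliers $\mu_j\ge0$ of the rows $(g_j,s_j)$ satisfy $\sum\mu_j=1$ and $\sum\mu_jg_j=-Hd$. Complementarity gives $\sum\mu_js_j=z+d^THd$, and this sum is nonpositive.

(ii) Put $e=d'-d$, and define $w'$ from $(d',z')$ in the same way. Since $w$ is within $\eta$ of $\operatorname{co}A'$ and $w'$ is within $\eta$ of $\operatorname{co}A$, the constraints of the two problems give

$$z-d^THe\le z'+\eta(1+\|d'\|),\qquad z'+(d')^THe\le z+\eta(1+\|d\|).$$

Adding them yields $a\|e\|^2\le\eta(2+2R+\|e\|)$. They also imply

$$|z'-z|\le b(R+\|e\|)\|e\|+\eta(1+R+\|e\|).$$

Both $\|e\|$ and $|z'-z|$ therefore tend to zero uniformly as $\eta\to0$. □

Note that (ii) needs no bound on the size or the number of the rows.

At iteration $k$, a *sample* $\mathcal B^k$ is a list of pairs $(i,y)$, where $i$ belongs to a working set $J^k$ and $y\in\mathbb B_{\epsilon^k}(x^k)$. Each pair costs one gradient $\nabla h_i(y)$. One of the following rules is used throughout a run.

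* **(P) Pooled sampling.** Draw $p_k$ independent pairs in total, each uniform on $J^k\times\mathbb B_{\epsilon^k}(x^k)$.
* **(S) Separate sampling.** For each $i\in J^k$, draw $p_k$ points uniformly from $\mathbb B_{\epsilon^k}(x^k)$, all independently.

**Algorithm 1**

**Step 0.** *Initialization.* Choose $\epsilon^0,\nu>0$, $\alpha,\beta,\gamma\in(0,1)$, $\kappa\in(0,\infty]$ and $x^0\in\mathcal D$. Set $k=0$.

**Step 1.** *Gradient sampling.* Choose a symmetric positive definite $H^k$ and an integer $p_k\ge0$. Set $J^k=\{i\in I_0:s_i(x^k)\ge-\kappa\epsilon^k\}$ and draw $\mathcal B^k$.

**Step 2.** *Direction finding.* Let $(d^k,z^k)$ solve $\mathrm{QP}(A^k,H^k)$, where

$$A^k=\{(\nabla h_i(x^k),s_i(x^k)):i\in J^k\}\cup\{(\nabla h_i(y),s_i(x^k)):(i,y)\in\mathcal B^k\}.$$

**Step 3.** *Radius updating.* If $-z^k\le\nu(\epsilon^k)^2$, set $\epsilon^{k+1}=\gamma\epsilon^k$, $\lambda^k=0$, $x^{k+1}=x^k$, and go to Step 5. Otherwise set $\epsilon^{k+1}=\epsilon^k$.

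**Step 4.** *Line search.* Let $\lambda^k$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ with

$$\Psi(x^k,x^k+\lambda d^k)<\alpha\lambda z^k.\tag{3}$$

If $x^k+\lambda^kd^k\in\mathcal D$, take it as $x^{k+1}$. Otherwise take any $x^{k+1}\in\mathcal D$ with

$$\Psi(x^k,x^{k+1})\le\alpha\lambda^kz^k,\qquad\|x^k+\lambda^kd^k-x^{k+1}\|\le\min\{\lambda^k,\epsilon^k\}\|d^k\|.$$

**Step 5.** Increase $k$ by one and return to Step 1.

All choices may depend measurably on the past. We denote by $\mathcal H_k$ the $\sigma$-algebra generated by everything that precedes the drawing of $\mathcal B^k$, including $H^k$ and $p_k$.

*Remark 1* The algorithm of [1], with zero stopping tolerance and differentiability sets of full measure, is the case of rule (S), $\kappa=\infty$, $p_k\equiv p\ge n+1$ and feasible $x^0$. The treatment of infeasible points follows the Phase I–Phase II idea of [19].

**Lemma 5** *With probability one, Algorithm 1 is well defined, and*

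$$\|x^{k+1}-x^k\|\le2\lambda^k\|d^k\|.\tag{4}$$

*If some iterate is feasible, so are all later ones; in this case put $\Phi=f$. Otherwise put $\Phi=C$. From the first feasible iterate on, or for all $k$ if there is none,*

$$\Phi(x^{k+1})\le\Phi(x^k)+\alpha\lambda^kz^k.\tag{5}$$

*Proof* Almost surely all sampled points lie in $\mathcal D$. In Step 4 we have $z^k<0$. Since $J(x^k)\subset J^k$, also $\nabla h_i(x^k)^Td^k\le z^k$ for $i\in J(x^k)$, and in particular $d^k\neq0$. By (2), $\Psi(x^k,x^k+\lambda d^k)\le\lambda z^k+o(\lambda)$, so the line search is finite. A suitable $x^{k+1}$ exists because (3) is strict and $\mathcal D$ is dense.

Inequality (4) follows from Step 4. The other claims follow from $\psi_{x^k}(x^{k+1})\le C_+(x^k)+\alpha\lambda^kz^k$. □

## 4 Global convergence

Assumption 1 and the following assumption hold throughout this section.

**Assumption 2** (i) *The eigenvalues of all $H^k$ lie in a fixed interval $[a,b]$ with $a>0$.* (ii) *Either $\kappa<\infty$, or all $h_i$ are locally Lipschitz.*

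Put $r_i(x)=\ell(\bar\partial h_i(x))$ if $h_i$ is Lipschitz near $x$, and $r_i(x)=n$ otherwise. Define

$$r(x)=\begin{cases}\min\Big\{n,\ \sum_{i\in J(x)}r_i(x)\Big\}&\text{under (P)},\\[1mm] \max_{i\in J(x)}r_i(x)&\text{under (S)},\end{cases}\qquad\quad p^*=\limsup_{k\to\infty}p_k.\tag{6}$$

Thus $0\le r(x)\le n$. If $r(x)<n$, all active functions are Lipschitz near $x$.

We begin with a statement about individual runs, valid for every sample size. Its proof adapts the argument of Kiwiel [3].

**Lemma 6** *Suppose that $\{x^k\}$ has a cluster point.*

(i) *If $\epsilon^k\not\to0$, then $\epsilon^k$ is eventually constant, $\lambda^k\to0$, and $\{x^k\}$ converges.*

(ii) *If $\epsilon^k\to0$, then every cluster point is stationary.*

*Proof* By (5) and continuity, $\Phi(x^k)$ has a finite limit, so $\sum_k\lambda^k|z^k|<\infty$. If $-z^k\ge\zeta>0$, Lemma 4(i) gives $|z^k|\ge\sqrt{a\zeta}\,\|d^k\|$. Together with (4), this yields

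$$\sum_{k:\,-z^k\ge\zeta}\|x^{k+1}-x^k\|<\infty\qquad\text{for every }\zeta>0.\tag{7}$$

(i) The radius is reduced only finitely often. So for large $k$ it equals some $\epsilon>0$, and $-z^k>\nu\epsilon^2$. Hence $\lambda^k\to0$, and the iterates converge by (7).

(ii) Suppose that a cluster point $x'$ is not stationary. Let $J'=J(x')$ if $\kappa<\infty$, and $J'=I_0$ otherwise. There is a vector $e$ with $s_i(x')+h_i^\circ(x';e)<0$ for all $i\in J'$. When $\kappa=\infty$, it is obtained by scaling down a direction from Definition 1, using Assumption 2(ii).

By continuity and the definition of $h_i^\circ$, there are $\sigma,\rho>0$ such that, for all $x\in\mathbb B_\rho(x')$ and $y\in\mathbb B_{2\rho}(x')\cap\mathcal D$,

$$s_i(x)+\nabla h_i(y)^Te\le-\sigma\ \ (i\in J'),\qquad s_i(x)\le-\sigma\ \ (i\notin J').$$

Let $k$ be large and $x^k\in\mathbb B_\rho(x')$. Then $\epsilon^k\le\rho$ and $J^k\subset J'$, so $s+g^Te\le-\sigma$ for all $(g,s)\in\operatorname{co}A^k$. Applying this to the vector $w$ of Lemma 4(i), we obtain

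$$\sigma\le-z^k+b\|e\|\|d^k\|\le-z^k+b\|e\|\sqrt{-z^k/a}.$$

Therefore $-z^k\ge\zeta$ for a constant $\zeta>0$.

By (7), the steps that start in $\mathbb B_\rho(x')$ have finite total length. Choose an iterate in $\mathbb B_{\rho/2}(x')$ so late that the remaining such steps have total length below $\rho/2$. The sequence never leaves $\mathbb B_\rho(x')$ afterwards. Thus $-z^k\ge\zeta>\nu(\epsilon^k)^2$ for all large $k$, and the radius is eventually constant. This contradicts $\epsilon^k\to0$. □

It remains to decide where case (i) can occur. Let $\mathcal E_k^j$ be the event that iteration $k$ either reduces the radius or accepts a stepsize $\lambda^k\ge\beta^j$. Integration over the sample gives

$$\mathbb P(\mathcal E_k^j\mid\mathcal H_k)=P_j(x^k,\epsilon^k,H^k,p_k)$$

with a deterministic function $P_j$. The next lemma is the main step of the analysis.

**Lemma 7** *For every $x'\in\mathbb R^n$ and $\epsilon>0$ there are $\delta,\pi>0$ and an integer $j^*$ such that*

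$$P_{j^*}(x,\epsilon,H,p)\ge\pi$$

*for all $x\in\mathbb B_\delta(x')\cap\mathcal D$, all symmetric $H$ with eigenvalues in $[a,b]$, and all $p\ge r(x')$.*

*Proof* Put $J=J(x')$, $U=\operatorname{int}\mathbb B_{\epsilon/2}(x')$ and $\zeta=\nu\epsilon^2$. For $i\in J$ define $\Gamma_i$ as follows.

* *Case I: $r(x')=n$.* Let $\Gamma_i=\mathcal R(h_i,U)$.
* *Case II: $r(x')<n$.* Let $\Gamma_i=\operatorname{ext}\bar\partial h_i(x')$.

In both cases, Lemma 2 and the support function property give

$$\emptyset\ne\Gamma_i\subset\mathcal R(h_i,U),\qquad h_i^\circ(x';d)\le\sup_{g\in\Gamma_i}g^Td\quad\text{for all }d.\tag{8}$$

*Part 1: finitely many gradients guarantee a long step.* Fix $g_*\in\bigcup_{i\in J}\Gamma_i$ and put $R=\|g_*\|/a$. The set

$$Z=\{(d,z):\|d\|\le R,\ \ g_*^Td\le z\le-\zeta/2\}$$

is compact, and possibly empty.

Suppose that $(d,z)\in Z$ satisfies $g^Td\le z$ for all $g\in\bigcup_i\Gamma_i$. By (8), $h_i^\circ(x';d)\le z<\alpha z$ for $i\in J$. For $i\notin J$ we have $s_i(x')<0$. Hence (2) and continuity give $\Psi(x',x'+td)<\alpha tz$ for all small $t>0$. It follows that $Z$ is covered by the open sets

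$$\{(d,z):g^Td>z\},\ \ g\in\textstyle\bigcup_i\Gamma_i,\qquad\text{and}\qquad\{(d,z):\Psi(x',x'+\beta^jd)<\alpha\beta^jz\},\ \ j\ge0.$$

Take a finite subcover. It yields an integer $j^*$ and finite sets $F_i\subset\Gamma_i$, which we may take nonempty with $g_*\in\bigcup_iF_i$, such that the compact set

$$Z_F=\{(d,z)\in Z:g^Td\le z\ \text{ for all }g\in\textstyle\bigcup_iF_i\}$$

is covered by the sets of the second kind with $j\le j^*$. Since $\Psi$ is jointly continuous, there is $\delta_1\in(0,\zeta/2)$ such that

$$\begin{gathered}(d,z)\in Z_F,\quad\|x-x'\|\le\delta_1,\quad\|d'-d\|+|z'-z|\le\delta_1\\ \Longrightarrow\quad\Psi(x,x+\beta^jd')<\alpha\beta^jz'\ \text{ for some }j\le j^*.\end{gathered}\tag{9}$$

Enlarging the $F_i$ shrinks $Z_F$, and so preserves (9).

*Part 2: choice of constants.* Take $\eta$ from Lemma 4(ii) for $R$ and $\delta_1$. In Case II the sets $\Gamma_i$ are bounded, and we enlarge each $F_i$ to a finite $\eta/2$-net of $\Gamma_i$.

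Choose $0<\delta\le\min\{\delta_1,\epsilon/2\}$ so that, for $i\in J$ and $x\in\mathbb B_\delta(x')\cap\mathcal D$,

$$|s_i(x)|\le\min\{\eta/4,\kappa\epsilon\},\qquad\text{and in Case II}\quad\operatorname{dist}(\nabla h_i(x),\bar\partial h_i(x'))\le\eta/4.$$

The last requirement can be met because $\bar\partial h_i$ is upper semicontinuous. For $i\in J$ and $g\in F_i$, define the *cell*

$$U_{i,g}=\{y\in U\cap\mathcal D:\|\nabla h_i(y)-g\|<\eta/4\}.$$

By (8), each cell has positive measure. Let $\theta>0$ be the least ratio of the measure of a cell to that of a ball of radius $\epsilon$. Put

$$N=\sum_{i\in J}|F_i|,\qquad\pi=\big(\theta/(m+1)\big)^{(m+1)N}.$$

*Part 3: a reference subproblem.* Consider an iteration $k$ whose data $(x^k,\epsilon^k,H^k,p_k)=(x,\epsilon,H,p)$ are as in the statement. Then $J\subset J^k$, and all cells lie in $\mathbb B_\epsilon(x)$.

Let $q=\min\{p,N\}$. Under (P), call the first $q$ pairs *designated*. Under (S), call the first $q$ pairs of each index $i\in J$ designated. Fix the values of all other pairs. By independence, it suffices to prove the bound $\pi$ conditionally on these values.

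Let $A^o$ consist of the rows of these other pairs and the rows $(\nabla h_i(x),s_i(x))$ with $i\in J^k\setminus J$. For $i\in J$, let $v_i=\nabla h_i(x)$ in Case I, and let $v_i$ be the projection of $\nabla h_i(x)$ onto $\bar\partial h_i(x')$ in Case II. Put

$$A=A^o\cup\{(g,0):g\in F_i\cup\{v_i\},\ i\in J\}.$$

Let $(d,z)$ solve $\mathrm{QP}(A,H)$, and let $w\in\operatorname{co}A$ be as in Lemma 4. From $g_*^Td\le z\le-a\|d\|^2$ we get $\|d\|\le R$.

We claim that there are subsets $F_i'\subset F_i$, with $\sum_i|F_i'|\le q$ under (P) and $\max_i|F_i'|\le q$ under (S), such that $w$ is within $\eta/2$ of the convex hull of

$$A'=A^o\cup\{(g,0):g\in F_i'\cup\{v_i\},\ i\in J\}.$$

If $q=N$, take $F_i'=F_i$. Otherwise $q=p\ge r(x')$, and we treat the two cases separately.

In Case I, $w$ is a convex combination of rows of $A^o$ and one point $(g,0)$, where $g\in G=\operatorname{co}\bigcup_i(F_i\cup\{v_i\})$. Apply Lemma 3(i) to $G$, prescribing any one of the $v_i$. Since $\ell(G)\le n$, the point $g$ is a convex combination of the $v_i$ and at most $n$ elements of $\bigcup_iF_i$. This proves the claim.

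In Case II, $w$ is a convex combination of rows of $A^o$ and points $(g_i,0)$, $i\in J$, where $g_i\in\operatorname{co}(F_i\cup\{v_i\})\subset\bar\partial h_i(x')$. By Lemma 3(i), $g_i$ is a convex combination of $v_i$ and at most $r_i(x')$ elements of $\Gamma_i$. Replace these elements by nearest points of the net $F_i$, and let $F_i'$ be the set of replacements. This moves $w$ by at most $\eta/2$. The bounds on $|F_i'|$ follow from (6) and $r(x')<n$.

*Part 4: a favorable sample.* Assign a cell $U_{i,g}$ to each designated pair, so that every cell with $g\in F_i'$ is used. Under (S), the cell must carry the index of the pair. Such an assignment exists by the claim. With probability at least $\pi$, every designated pair has the index of its cell and its point lies in that cell.

In this event, every row of $A^k$ is within $\eta/2$ of a row of $A$. Also, every row of $A'$ is within $\eta/2$ of a row of $A^k$, so $w$ is within $\eta$ of $\operatorname{co}A^k$. Lemma 4(ii) gives

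$$\|d^k-d\|+|z^k-z|\le\delta_1.$$

If the radius is not reduced, then $z^k<-\zeta$. Hence $z<-\zeta/2$ and $(d,z)\in Z_F$. By (9), inequality (3) holds at $\lambda=\beta^j$ for some $j\le j^*$. The line search returns the largest acceptable stepsize, so $\lambda^k\ge\beta^{j^*}$. □

We can now prove the main result.

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $r$ and $p^*$ be given by (6). With probability one, exactly one of the following occurs:*

(a) *$\|x^k\|\to\infty$;*

(b) *$\{x^k\}$ has cluster points, all of them are stationary, and $\epsilon^k\to0$;*

(c) *$\epsilon^k$ is eventually constant, $\lambda^k\to0$, and $x^k$ converges to a point $x'$ with $r(x')>p^*$.*

*In particular, with probability one, every cluster point $x'$ with $r(x')\le p^*$ is stationary.*

*Proof* We use the conditional Borel–Cantelli lemma [20, Theorem 4.3.4], which is also applied to GS in [21]. It states that if $\mathcal E_k\in\mathcal H_{k+1}$, then almost surely $\sum_k\mathbb P(\mathcal E_k\mid\mathcal H_k)=\infty$ implies that infinitely many $\mathcal E_k$ occur. Apply it to $\{\mathcal E_k^j\}_k$ for each $j$, and discard the countably many exceptional null sets.

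Consider any remaining run for which (a) fails. It has a cluster point. If $\epsilon^k\to0$, then (b) holds by Lemma 6(ii). Otherwise, Lemma 6(i) gives $\epsilon^k=\epsilon$ for large $k$, $\lambda^k\to0$ and $x^k\to x'$. In this case, for every $j$, only finitely many $\mathcal E_k^j$ occur.

Suppose that $r(x')\le p^*$. The $p_k$ are integers, so $p_k\ge r(x')$ for infinitely many $k$. Lemma 7, applied to $x'$ and $\epsilon$, gives

$$\sum_kP_{j^*}(x^k,\epsilon^k,H^k,p_k)=\infty.$$

Then infinitely many $\mathcal E_k^{j^*}$ occur, a contradiction. Hence (c) holds. □

Since $r\le n$, the theorem has the following consequence.

**Corollary 1** *Let Assumptions 1 and 2 hold, and suppose that $p_k\ge n$ for infinitely many $k$. Under either sampling rule, with probability one, every cluster point is stationary, and $\epsilon^k\to0$ if a cluster point exists.*

Under (P) with $p_k\le n$, the subproblem has at most $n+m+1$ rows, compared with at least $(m+1)(n+2)$ in [1]. The average number of sampled gradients per iteration may even tend to zero. The conclusion also holds if we take $p_k=n$ when $\lambda^{k-1}<\epsilon^k$ and $p_k=0$ otherwise, because (c) would then force $p^*=n$. Sampling only after poor steps was proposed in a different framework in [22].

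The next corollary gives sample sizes that do not depend on $n$.

**Corollary 2** *Suppose that $h_i=u+\phi\circ T$ near $x$, where $u$ and $T:\mathbb R^n\to\mathbb R^q$ are $C^1$ and $\phi$ is locally Lipschitz. Then $r_i(x)\le q$. Moreover:*

(i) *$r_i(x)=0$ if $h_i$ is $C^1$ near $x$;*

(ii) *$r_i(x)\le1$ if $\phi$ is the Euclidean norm;*

(iii) *$r_i(x)\le t-1$ if $\phi$ is the largest coordinate and $t$ coordinates of $T(x)$ attain the maximum;*

(iv) *$r_i(x)\le t-1$ if $T$ takes values in the symmetric matrices, $\phi$ is the largest eigenvalue, and this eigenvalue of $T(x)$ has multiplicity $t$.*

*Proof* By the chain rule [16, Theorem 2.3.10],

$$\bar\partial h_i(x)\subset\nabla u(x)+T'(x)^T\bar\partial\phi(T(x)),$$

with equality if $\phi$ is convex. The inclusion gives $\dim\bar\partial h_i(x)\le q$. In (i) the subdifferential is a point. In (ii), (iii) and (iv), the set $\bar\partial\phi(T(x))$ is, respectively, a point or a ball, a simplex with $t$ vertices, and an affine copy of $\Sigma_t$. Lemma 3(ii) completes the proof. □

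For example, consider minimizing the largest eigenvalue of a $C^1$ symmetric matrix function under any number of $C^1$ constraints. With $t-1$ sampled gradients in total, almost surely every cluster point at which the multiplicity is at most $t$ is stationary.

## 5 Lower bounds on the sample size

In this section $m=0$, and $\mathcal D$ is the set of all points at which $f$ is differentiable. The two sampling rules then coincide. When $H^k$ is the identity, $-d^k$ is the point of least norm in the convex hull of the gradients used, and $z^k=-\|d^k\|^2$.

We write $x=(u,v)\in\mathbb R^{n-1}\times\mathbb R$. Several of the examples are versions of the steep valley studied by Asl and Overton [12].

**Lemma 8** *Suppose that $f(u,v)\ge v$ everywhere, that $H^k$ is the identity for all $k$, and that $\|d^k\|\ge4/\alpha$ for all $k\ge k_0$. Then $\{x^k\}$ converges.*

*Proof* For $k\ge k_0$, (4) and (5) give

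$$f(x^k)-f(x^{k+1})\ge\alpha\lambda^k\|d^k\|^2\ge2\|x^{k+1}-x^k\|.$$

Let $L$ be the length of the path from $x^{k_0}$ to $x^k$. Then $2L\le f(x^{k_0})-v^k\le f(x^{k_0})-v^{k_0}+L$. So $L$ is bounded independently of $k$. □

We first show that the depth is the exact threshold for the structures in Corollary 2.

**Theorem 2** *Let $G\subset\mathbb R^{n-1}$ be a polytope, a Euclidean ball or an affine copy of a spectraplex, with $\ell(G)\ge1$. For every $\alpha\in(0,1)$ there are $g_0\in G$ and $K>0$ such that the convex function*

$$f(u,v)=v+K\max_{g\in G}(g-g_0)^Tu$$

*has no stationary point, satisfies $r(x)\le\ell(G)$ everywhere, and has the following property. If $H^k$ is always the identity, then for any start and any values of the other parameters, with probability one:*

(i) *$\|x^k\|\to\infty$ if $p^*\ge\ell(G)$;*

(ii) *$x^k$ converges to a nonstationary point if $p^*<\ell(G)$.*

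*Proof* In each case $\operatorname{ext}G$ is compact, and some $g_0\in G$ is not a convex combination of $\ell(G)$ extreme points. For a polytope, these combinations fill only finitely many sets of lower dimension. For a ball, take the center. For $\Sigma_t$, take a matrix of rank $t$.

The set of such combinations is compact, so its distance $\tau$ from $g_0$ is positive. Put $K=4/(\alpha\tau)$.

We have $f(u,v)\ge v$ and $f^\circ(x;(0,-1))=-1$, so no point is stationary. Each subdifferential of $f$ is an affine copy of a face of $G$, so $r(x)\le\ell(G)$. Part (i) now follows from Theorem 1.

Every gradient of $f$ has the form $(K(g-g_0),1)$ with $g\in\operatorname{ext}G$. If $p^*<\ell(G)$, then for large $k$ the subproblem uses at most $\ell(G)$ gradients, counting the one at $x^k$. Hence $\|d^k\|\ge K\tau=4/\alpha$, and Lemma 8 gives (ii). □

Since $f$ is unbounded below, (i) is the desired behavior. When $p^*=\ell(G)-1$, Theorem 1 shows that the limit in (ii) satisfies $r(x')=p^*+1$. So the inequality in (c) cannot be improved.

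Theorem 2 covers sample sizes up to $n-2$. The size $n-1$ needs a different idea: the iterates must be confined to a region where their own gradient does not help.

**Theorem 3** *Let $n\ge2$.*

(i) *For all $\alpha,\beta\in(0,1)$ there are a Lipschitz function $f$ without stationary points and a start $x^0$ such that, if $H^k$ is always the identity and $p^*\le n-1$, the iterates converge with probability one.*

(ii) *If $\beta<\alpha^n$, there are a convex piecewise linear $f$ without stationary points, a start $x^0$, and a rule choosing $H^k$ as a multiple $\tau_k\in[1,1/\beta)$ of the identity such that, if $p_k\le n-1$ for all $k$, the iterates converge with probability one.*

*Proof* (i) Let $\omega_1,\dots,\omega_n\in\mathbb R^{n-1}$ be the unit vertices of a regular simplex. Thus $\sum_j\omega_j=0$ and $\omega_i^T\omega_j=-1/(n-1)$ for $i\ne j$. Put $K=8n/\alpha$ and

$$\Lambda=\{(K\omega_j,1),\ (K\omega_j,1+K):j=1,\dots,n\}.$$

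Let $Q$ consist of $0$ and all finite sums of vectors $-\beta^lg$, where $l\ge0$ is an integer and $g$ is the point of least norm in the convex hull of a nonempty subset of $\Lambda$. The set $Q$ is countable. So we can choose $x^0$ such that $x^0+Q$ misses all the hyperplanes $(\omega_i-\omega_j)^Tu=0$, $i\ne j$. We can then choose an open set $O\subset\mathbb R$ of finite measure that contains the last coordinates of all points of $x^0+Q$. Define

$$f(u,v)=K\max_j\omega_j^Tu+v+K\operatorname{meas}\big(O\cap(-\infty,v]\big).$$

This function is Lipschitz, $f(u,v)\ge v$, and $f^\circ(x;(0,-1))\le-1$ everywhere. Its gradient lies in $\Lambda$ almost everywhere. Near each point of $x^0+Q$ it is affine, with a gradient of the form $(K\omega_j,1+K)$. By induction, almost surely $x^k\in x^0+Q$ for all $k$, and no iterate is perturbed in Step 4.

Let $k$ be so large that $p_k\le n-1$. Write $-d^k=(g_u,g_v)$ as a convex combination of the gradients used, with weight $\mu$ on $\nabla f(x^k)$. Some vertex $\omega_l$ occurs in none of the sampled gradients. Therefore

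$$\omega_l^Tg_u\le K\Big(\mu-\frac{1-\mu}{n-1}\Big)=\frac{K(n\mu-1)}{n-1},\qquad g_v\ge K\mu.$$

If $\mu\le1/(2n)$, the first inequality gives $\|d^k\|\ge K/(2n)$. Otherwise the second does. Since $K/(2n)=4/\alpha$, Lemma 8 applies.

(ii) Choose $K\in(n-1,n)$ so close to $n$ that $\theta=1-(1-\alpha)n/K$ satisfies $\theta>0$ and $\theta^n>\beta$. Let $\mathbf 1$ be the vector of ones, let $e_j$ be the coordinate vectors, and put

$$f(x)=\mathbf 1^Tx+K\max\{0,-x_1,\dots,-x_n\}.$$

The gradients are $\mathbf 1$ and $\mathbf 1-Ke_j$. Each satisfies $g^T\mathbf 1\ge n-K>0$, so no point is stationary. Start at any $x^0>0$.

Suppose that $x^k>0$. For each $j$, consider those $\tau\in[1,1/\beta)$ for which some $\beta^l/\tau$, $l\ge0$, lies in $[x_j^k,x_j^k/\theta]$. They form a relatively closed set whose measure in the variable $\log\tau$ is at most $\log(1/\theta)$. Since $n\log(1/\theta)<\log(1/\beta)$, some rational $\tau$ avoids all $n$ sets. Let $\tau_k$ be the first one in a fixed enumeration. This choice is made before sampling.

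Let $S$ be the set of those $j$ for which $\mathbf 1-Ke_j$ is not sampled. It is nonempty because $p_k\le n-1$. Give weight $1/K$ to each of the $n-|S|<K$ distinct sampled vectors $\mathbf 1-Ke_j$, and the remaining weight to $\nabla f(x^k)=\mathbf 1$. The result is the indicator vector $\mathbf 1_S$. It has least norm in the convex hull, since all gradients used equal $1$ in the coordinates of $S$. Thus

$$d^k=-\mathbf 1_S/\tau_k,\qquad z^k=-|S|/\tau_k.$$

If a step is taken, put $t=\lambda^k/\tau_k$ and $\xi=\min_{j\in S}x_j^k$. Inequality (3) reads

$$K\max\{t-\xi,0\}<(1-\alpha)|S|\,t,$$

which implies $t<\xi/\theta$. By the choice of $\tau_k$, it follows that $t<\xi$. Hence $0<x^{k+1}\le x^k$ in every iteration, and the iterates converge. □

Part (ii) satisfies all the hypotheses of [1, Theorem 1] except the bound on the sample size. The examples extend to every $m$ by adding constant constraints $c_i\equiv-L$ with $L$ large, since these never bind in the subproblem or the line search.

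*Remark 2* The Sobolev condition in Assumption 1 cannot be omitted. Extend the Cantor function $\chi$ to $[0,\infty)$ by $\chi(t+1)=\chi(t)+1$, so that $\chi(t)\ge t/2$. With $K=4/\alpha$, let

$$f(u,v)=v+Ku+2K\chi(\max\{-u,0\})\qquad\text{on }\mathbb R^2.$$

This function is continuous, is $C^1$ on an open set of full measure, and has no stationary point. It satisfies $f(u,v)\ge v$, and its gradient is $(K,1)$ wherever it exists. Lemmas 5 and 8 do not use the Sobolev condition. So, with $H^k$ the identity, the iterates converge to a nonstationary point for every sample size.

## 6 Conclusions

Under Assumptions 1 and 2, the feasible SQP-GS iteration can almost surely fail in only one way: it may converge to a point whose local number $r$ exceeds the limit superior of the sample sizes. A total of $n$ sampled gradients, used infinitely often, therefore always suffices, and for $n\ge2$ no smaller number does. For norms, finite maxima and eigenvalue functions, the required size depends on the local structure rather than on $n$.

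Two questions remain open. We have not determined whether the sum in (6) is necessary under pooled sampling when several nonsmooth functions are active. Also, the probability in Lemma 7 can be very small, so the practical effect of small samples needs a numerical study, which we have not carried out.
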